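# An Efficiency Bound for Honest Wald Inference on Optimal Dynamic Treatment Regimes

Claude

*Autonomous unpublished manuscript*

## Abstract

When treatments are tied, the parameters of an optimal dynamic treatment regime are in general not differentiable, and the classical information bound does not apply. In this paper we derive a bound that takes its place. We consider two-sided Wald intervals that are uniformly valid for critical values up to a fixed limit, and whose ratio is asymptotically standard normal and independent of the standard error. At a law where the directional derivative $\phi$ is not identically zero, their smallest squared standard error is of the order of the least Frobenius norm of a quadratic form dominating $\phi^2$. The constants do not depend on the dimension. One randomized procedure attains this order at all such laws simultaneously, and it is efficient at those where the parameter is differentiable. The results cover linear $Q$-learning with bounded variables, non-singular designs and any fixed number of stages and treatments, without a margin condition. For first-stage coefficients in two-stage trials with a saturated, binary second stage, no uniformly valid interval of any form is shorter by more than a constant factor. For the best of $K$ tied treatment sequences, such Wald intervals must be of order $K^{1/4}$ standard errors wide, although order $\sqrt{\log K}$ is possible for other intervals.

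**Keywords:** directional differentiability; efficiency bound; exceptional law; uniform coverage; Wald-type inference

## 1 Introduction

A dynamic treatment regime (DTR) chooses each treatment in the light of the patient's history. The $Q$-learning algorithm estimates the optimal DTR by alternating regressions with maximizations. If the best treatment is tied with positive probability, the law is called exceptional (Robins, 2004), and the parameters of earlier stages are in general only directionally differentiable. Regular, locally unbiased and locally quantile-unbiased estimators then fail to exist (van der Vaart, 1991; Hirano and Porter, 2012).

Two kinds of remedy have been developed. The projection interval of Robins (2004) and the adaptive interval of Laber et al. (2014) protect coverage near exceptional laws and accept some conservatism. Other methods restore a normal limit at each fixed law. Fan, He, Su and Zhou (2019), our starting point, smooth the maximization so that ordinary Wald intervals can be used for first-stage coefficients. Luedtke and van der Laan (2016), Shi et al. (2020) and Whitehouse et al. (2026) obtain normal limits for the optimal value. Pointwise normality does not give uniform coverage, however. Intervals built on an asymptotically linear estimator have worst-case local coverage zero at a point of non-differentiability (Remark 1).

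This paper determines what the standard inference sought by Fan et al. (2019) costs when it must also be uniformly valid, or *honest*. Let $\phi$ be the directional derivative of the parameter, in coordinates in which the Fisher information is the identity. With $\|\cdot\|$ the Frobenius norm, define

$$
\mathcal V(\phi)=\min\{\|\Gamma\|:\ \Gamma\text{ symmetric},\ \phi(u)^2\le u'\Gamma u\text{ for all }u\}. \tag{1.1}
$$

If $\phi(u)=g'u$, then $\mathcal V(\phi)=\|g\|^2$, the Cramér–Rao bound. We show that $\mathcal V(\phi)$ keeps this role, up to dimension-free constants, without differentiability.

Theorem 1 gives the lower bound for honest Wald procedures whose ratio is asymptotically standard normal and independent of the standard error. Theorem 2 constructs one randomized procedure that attains the bound at every law with $\phi\ne0$. Honesty here refers to two-sided intervals with critical values up to a fixed limit. Both theorems apply to linear $Q$-learning of fixed dimension with bounded variables and non-singular designs. They cover multiple stages, multi-valued treatments and the optimal value, which are the extensions named by Fan et al. (2019). They also apply to every Lipschitz, directionally differentiable function of the mean of a bounded vector.

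The bound separates two situations. For first-stage coefficients in two-stage trials with a saturated, binary second stage, our interval is as short as any honest interval, up to a constant. For the best of $K$ tied treatment sequences, standard inference lengthens the interval by a factor of order at least $K^{1/4}/\sqrt{\log K}$. This factor is exponential in the number of stages.

The closest efficiency results concern local minimax estimation risk. Song (2014) treats particular transformations, Fang (2014) treats plug-in estimators, and Takatsu and Kuchibhotla (2024) give general lower bounds. Our criterion is the standard error at the law itself, subject to coverage at all laws. Fang and Santos (2019) and Namkoong (2026) calibrate non-normal limits for directionally differentiable parameters, and Ponomarev and Semenova (2024) study lower confidence bounds for optimal welfare.

Several of our tools are borrowed. The lower bound uses second-order scores, as in Bhattacharyya (1946). Obtaining normality by conditioning on earlier observations follows Luedtke and van der Laan (2016). Estimating a squared bias on a fresh sample follows Robins and van der Vaart (2006). The comparison with arbitrary intervals combines the testing arguments of Low (1997) and Ingster and Suslina (2003) with a Gaussian rounding step like that of Nesterov (1998).

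Section 2 gives the set-up. Section 3 presents the bound and the algorithm, Section 4 evaluates the bound, and Section 5 concludes. Appendix A contains the main proofs, and Appendix B verifies our assumptions for $Q$-learning.

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, $Ph$ is the expectation of $h$ under $P$, and $\Rightarrow$ is convergence in distribution. The standard normal distribution function and density are $\Phi$ and $\varphi$. "Homogeneous" means positively homogeneous of degree one. For $x\in\mathbb R^d$ we write $\bar x=(x',1)'$.

## 2 The Basic Set-up

### 2.1 The $Q$-learning Parameters

We observe i.i.d. copies $W_1,\dots,W_n$ of $W=(X_1,A_1,Y_1,\dots,X_T,A_T,Y_T)$. Each treatment $A_t$ takes finitely many values. Let $B_t(a)$ be a known vector of features of the history at stage $t$ and a treatment $a$. Put $B_t=B_t(A_t)$ and $\Sigma_t=P[B_tB_t']$, and add a stage $0$ with $B_0=1$ and $Y_0=0$. For $b=(b_0,b_1',\dots,b_T')'\in\mathbb R^d$, let $\zeta(W;b)$ stack the vectors

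$$
B_t\Big\{Y_t+\max_aB_{t+1}(a)'b_{t+1}-B_t'b_t\Big\},\qquad t=0,\dots,T,
$$

with the maximum omitted at $t=T$. The $Q$-learning parameter $\beta=\beta(P)$ solves $P\zeta(\cdot\,;\beta)=0$. We do not assume that the linear models are correct. When they are, and the usual causal assumptions hold, $\beta_0$ is the value of the optimal DTR.

**Model Q.** For a fixed $C>1$, $\mathcal P$ consists of all laws under which $\|B_t(a)\|\le C$, $|Y_t|\le C$, and the eigenvalues of every $\Sigma_t$ exceed $1/C$. The parameter of interest is $\psi(P)=f(\beta(P))$, where $f$ is Lipschitz and directionally differentiable.

The leading case is $f(b)=c'b$.

### 2.2 Honest and Standard Wald Procedures

A Wald procedure consists of an estimator $\tilde\psi_n$ and a standard error $S_n>0$ on the root-$n$ scale, both possibly randomized. Its ratio is

$$
Z_n=\sqrt n\,\{\tilde\psi_n-\psi(P)\}/S_n .
$$

Fix a largest critical value $z_0\ge2$. The procedure is **honest** if

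$$
\liminf_{n\to\infty}\ \inf_{P\in\mathcal P}P(|Z_n|\le z)\ge2\Phi(z)-1\qquad\text{for every }z\in(0,z_0].
$$

It is **standard at $P$** if $(Z_n,\log S_n)$ is tight under $P$ and, in every subsequential limit $(Z,\log S)$, the variable $Z$ is $N(0,1)$ and independent of $S$. This includes every estimator with a centered, non-degenerate normal limit and a consistent variance estimator. It also includes sample-splitting estimators that are normal conditionally on their standard error.

### 2.3 Assumptions

The theory uses two properties of $(\mathcal P,\psi)$. The dimension $d$ is fixed.

**Assumption A1.** For each $P\in\mathcal P$ there are a subspace $\mathcal U_P\subset\mathbb R^d$ and a continuous homogeneous function $\phi_P$ on $\mathbb R^d$ that depends only on the projection of its argument onto $\mathcal U_P$. For each $u\in\mathcal U_P$ there are laws $P_{n,u}$, in $\mathcal P$ for large $n$, such that

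$$
\log\frac{dP_{n,u}^n}{dP^n}=u'\Delta_n-\tfrac12\|u\|^2+o_P(1),\qquad \sqrt n\,\{\psi(P_{n,u})-\psi(P)\}\to\phi_P(u).
$$

Under $P$, $\Delta_n$ converges in distribution to a standard normal vector in $\mathcal U_P$.

**Assumption A2.** From $W_1,\dots,W_m$ one can compute a number $\hat\psi_m$, a Lipschitz function $F_m$ on $\mathbb R^d$ with $F_m(0)=0$, and a possibly randomized map $\chi_m$ that sends a new observation to $\mathbb R^d$. Put $\theta_m=\sqrt m\,P\chi_m$. There are constants $C$ and $m_0$ such that, for all $P\in\mathcal P$ and $m\ge m_0$, an event $E_m$ determined by $W_1,\dots,W_m$ satisfies

$$
P(E_m^c)\le Cm^{-1/20},\qquad \mathbb E[\|\theta_m\|^21_{E_m}]\le2d,
$$

and the following hold on $E_m$.

(i) $F_m$ is $C$-Lipschitz, and $|\psi(P)-\hat\psi_m-m^{-1/2}F_m(\theta_m)|\le Cm^{-9/10}$.

(ii) $\|\mathrm{Cov}_P(\chi_m)-I\|\le Cm^{-1/20}$ and $P\|\chi_m\|^3\le Cm^{1/4}$.

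(iii) For each fixed $P$ and $r$, the quantity $\sup_{\|u\|\le r}|F_m(\theta_m+u)-F_m(\theta_m)-\phi_P(u)|$ is bounded by a non-random sequence tending to zero.

A1 is the usual local asymptotic normality. A2 says that, given a pilot sample, $\psi$ is nearly a known function of the mean of a standardized vector. The convergence in A2(iii) may be arbitrarily slow and need not be uniform in $P$.

**Proposition 1.** *Model Q satisfies A1 and A2. Let $\Lambda=P[\zeta(\cdot\,;\beta)\zeta(\cdot\,;\beta)']$ and $\mathcal A_t^*=\arg\max_aB_t(a)'\beta_t$. Then $\phi_P(u)$ is the derivative of $f$ at $\beta$ in the direction $h(u)$ defined backwards by*

$$
\Sigma_th_t=(\Lambda^{1/2}u)_t+P\Big[B_t\max_{a\in\mathcal A^*_{t+1}}B_{t+1}(a)'h_{t+1}\Big]. \tag{2.1}
$$

*The assumptions also hold for $\psi(P)=f(PW)$, with $f$ as in Model Q and $\mathcal P$ the set of all laws on a bounded subset of $\mathbb R^d$.*

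No condition is placed on the distribution of the treatment effects near zero.

## 3 The Efficiency Bound and an Algorithm That Attains It

### 3.1 The Lower Bound

**Theorem 1.** *Suppose that A1 holds and $\phi_P\neq0$. If a Wald procedure is honest and is standard at $P$, then every subsequential limit $S$ of $S_n$ under $P$ satisfies*

$$
\frac1{\mathbb E[S^{-2}]}\ \ge\ c\,\mathcal V(\phi_P),
$$

*where $c>0$ is a universal constant. In particular, $\limsup_nP\{S_n^2\le c\epsilon\mathcal V(\phi_P)\}\le\epsilon$ for every $\epsilon>0$.*

The idea is that coverage is exactly nominal at $P$, so honesty makes $P$ a local minimum of coverage. Moving the target by $\phi_P(u)$ loses coverage of order $\phi_P(u)^2/S^2$. To leading order, the change in the law of the data can return only a quadratic form in $u$, and Bessel's inequality bounds its Frobenius norm.

**Remark 1.** Suppose that $\tilde\psi_n$ is asymptotically linear at $P$ and that $S_n$ converges to its asymptotic standard deviation $\sigma>0$, as in Theorems 2 and 3 of Fan et al. (2019). By Le Cam's third lemma, $Z_n\Rightarrow N(\{g'u-\phi_P(u)\}/\sigma,1)$ under $P_{n,u}$ for some $g$. If $\phi_P$ is nonlinear, the limiting coverage tends to zero along a ray. This is the phenomenon described by Leeb and Pötscher (2005) and Laber et al. (2014). An honest procedure therefore needs a different construction.

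### 3.2 Brackets

Fix $\epsilon\in(0,1)$, and put $R=(28d/\epsilon)^{1/2}$ and $w(x)=(1+\|x\|/R)^6$. A **bracket** for a Lipschitz function $F$ on $\mathbb R^d$ consists of an affine function $\ell$ and a non-negative polynomial $q$ of degree at most two such that

$$
\{F(x)-\ell(x)\}^2\le w(x)q(x)\qquad\text{for all }x. \tag{3.1}
$$

We write $g$ for the gradient of $\ell$ and $x'\Gamma x$ for the quadratic part of $q$. We write $\|q\|$ for the norm of the symmetric matrix that represents $q$ as a quadratic form in $\bar x$.

We need $q$ to be nearly zero at every point about which $F$ is nearly homogeneous. Let $\tilde F(x,s)=sF(x/s)$ for $s>0$, and let $\mathbb H=\{(x,s):s\ge1/2\}$. Fix a smooth density $k$ with compact support in the interior of $\mathbb H$, and remove the smoothed gradient of $\tilde F$:

$$
\lambda=\int\nabla\tilde F(y)k(y)\,dy,\qquad G(y)=\tilde F(y)-\lambda'y .
$$

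For a unit vector $e\in\mathbb R^{d+1}$, measure the variation of $G$ along $e$ by

$$
D(G,e)=\sup\left\{\frac{|G(y)-G(\tilde y)|}{\|y\|^2+\|\tilde y\|^2}:\ y,\tilde y\in\mathbb H,\ y-\tilde y\in\mathbb Re\right\}.
$$

Choose $e_1,\dots,e_{d+1}$ in turn, each minimizing $D(G,\cdot)$ among the unit vectors orthogonal to its predecessors. Put

$$
q^0(x)=\sum_iD(G,e_i)^2(e_i'\bar x)^2 .
$$

The **selected bracket** minimizes $\|g\|^2+\|\Gamma\|$ among brackets with $q\le C_*q^0$. The constant $C_*$ depends only on $(d,R)$ and is specified in Appendix A. This minimization is a convex program. All ties are broken measurably.

**Proposition 2.** *The selected bracket exists. If $F(0)=0$, its coefficients are bounded in terms of $d$, $R$ and the Lipschitz constant of $F$.*

*Suppose further that the functions $F_n$ have bounded Lipschitz constants and converge locally uniformly to $c+\phi(\cdot-\theta)$, with $\phi$ homogeneous. Then their selected brackets satisfy the following.*

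*(i) $q_n(\theta)\to0$. If $\phi$ is linear, then $\|q_n\|\to0$.*

*(ii) If $\|\theta\|\le R$ and $\phi\ne0$, then $\limsup_n(\|g_n\|^2+\|\Gamma_n\|)\le4\mathcal V(\phi)$.*

### 3.3 The Algorithm

The constant $C_0$ below depends only on $z_0$ and is given in Lemma 2.

**Step 1.** For $2\le j\le\frac14\log_2n$, let $m_j=\lceil2^{-j}n\rceil$, and let $(\ell_j,q_j)$ be the selected bracket of $F_{m_j}$. Let $\hat\jmath$ be the largest $j\ge3$ with

$$
3^8R^2\,8^j\|q_j\|\le\|g_j\|^2, \tag{3.2}
$$

and set $\hat\jmath=2$ if there is none. Write $m,\ell,q,g,\Gamma$ for the objects with index $\hat\jmath$. The first $m$ observations form the pilot sample.

**Step 2.** Split the other observations into consecutive blocks of sizes $m$, $m$ and $n-3m$. Let $\hat\theta_1,\hat\theta_2,\hat\theta_3$ be $\sqrt m$ times the block averages of $\chi_m$.

**Step 3.** Put $\nu=\|\Gamma\|+n^{-1/2}$, draw $U\sim N(0,I_d)$, and compute

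$$
\sigma^2=C_0\frac nm\big\{\nu+|q(\hat\theta_1)-\operatorname{tr}\Gamma|\big\}w(\hat\theta_1),\qquad
\hat\kappa=\tanh\frac{q(\hat\theta_2)-U'\Gamma U}{20\nu}.
$$

Draw $\xi$ from $(1-\hat\kappa)N(0,1)+\hat\kappa N(0,1/2)$. This is a probability law even when $\hat\kappa<0$, since its density is $\varphi(x)\{1+\hat\kappa(\sqrt2e^{-x^2/2}-1)\}$.

**Step 4.** With $v=n\|g\|^2/(n-3m)$, report

$$
\tilde\psi_n=\hat\psi_m+m^{-1/2}\ell(\hat\theta_3)+n^{-1/2}\sigma\xi,\qquad S_n^2=v+\sigma^2 .
$$

At a fixed point of non-differentiability, $q(\theta_m)\to0$. The bias then vanishes and $\xi$ is asymptotically standard normal. At nearby laws there is a bias, but $\hat\kappa$ has positive mean. This concentrates $\xi$ by enough to restore coverage.

### 3.4 Asymptotic Theory

**Theorem 2.** *Suppose that A1 and A2 hold. The procedure of Section 3.3 is honest, and $S_n$ is asymptotically bounded in probability uniformly over $\mathcal P$. At every $P\in\mathcal P$ with $\phi_P\ne0$, the following also hold.*

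*(i) The procedure is standard at $P$.*

*(ii) For a constant $C$ that depends only on $z_0$,*

$$
\limsup_nP\{S_n^2>C\mathcal V(\phi_P)/\epsilon\}\le\epsilon .
$$

*(iii) If $\phi_P$ is linear, then $S_n^2\to\mathcal V(\phi_P)$ in probability and $\sqrt n\{\tilde\psi_n-\psi(P)\}\Rightarrow N(0,\mathcal V(\phi_P))$.*

With $\epsilon=1/2$, part (ii) gives $1/\mathbb E[S^{-2}]\le4C\mathcal V(\phi_P)$, which matches Theorem 1. Part (iii) shows that the protection at exceptional laws costs nothing, to first order, at regular ones.

**Remark 2.** There is no conflict with Hirano and Porter (2012). Under local alternatives the two tails of $Z_n$ need not be correct separately. The theorem controls their sum.

## 4 The Cost of Standard Inference

### 4.1 Computing the Bound

**Proposition 3.** *(i) If $\phi_e$ and $\phi_o$ are the even and odd parts of $\phi$, then*

$$
\max\{\mathcal V(\phi_e),\mathcal V(\phi_o)\}\le\mathcal V(\phi)\le2\mathcal V(\phi_e)+2\mathcal V(\phi_o).
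$$

*(ii) If $\phi_1,\dots,\phi_K$ are convex homogeneous functions of disjoint blocks of coordinates, then*

$$
\mathcal V\big(\max_j\phi_j\big)=\Big\{\sum_j\mathcal V(\phi_j)^2\Big\}^{1/2}.
$$

*(iii) If these functions are also even, then*

$$
\mathcal V\Big(\sum_j\phi_j\Big)=\Big\{\sum_j\mathcal V(\phi_j)^{2/3}\Big\}^{3/2}.
$$

Part (ii) describes a choice among tied treatments, and part (iii) an average over strata. The exponent $2/3$ also appears in the identity testing bound of Valiant and Valiant (2017).

### 4.2 Binary Treatments

For the derivatives produced by one stage of binary ties with weights of one sign, the bound applies to all honest intervals.

**Theorem 3.** *Suppose that A1 holds. Let $\mathcal E\subset\mathcal U_P$ be a subspace on which $\phi_P$ or $-\phi_P$ has the form*

$$
g'u+\int|h'u|\,d\mu(h),
$$

*where $\mu$ is a non-negative measure. Let $I_n$ be any interval with $\liminf_n\inf_{\tilde P\in\mathcal P}\tilde P\{\psi(\tilde P)\in I_n\}\ge0.9$. Then, for a universal $c>0$,*

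$$
\liminf_nP\big\{\sqrt n\,|I_n|\ge c\,\mathcal V(\phi_P|_{\mathcal E})^{1/2}\big\}\ge0.7 .
$$

Consider the setting of Fan et al. (2019), in which $T=2$, $B_2(a)=(H_{20}',aH_{21}')'$ for $a\in\{0,1\}$, and $\psi=c'\beta_1$. With $\omega=c'\Sigma_1^{-1}B_1$, equation (2.1) and the identity $x_+=(x+|x|)/2$ give

$$
\phi_P(u)=g'u+\tfrac12P\big[\omega\,1\{H_{21}'\beta_{21}=0\}\,|H_{21}'h_{21}(u)|\big], \tag{4.1}
$$

where $h_{21}$ is linear. The vector $g$ puts weight $1/2$ on ties, so $\|g\|^2$ is the asymptotic variance in their Theorem 2. That variance accounts for the odd part of $\phi_P$ only.

Call the second stage saturated if $H_{20}=H_{21}$ is a vector of stratum indicators. In that case let $s_j^2$ be the asymptotic variance of the estimated treatment effect in stratum $j$, and put $\gamma_j=\frac12s_jP[\omega1\{\text{stratum }j\}]$.

**Corollary 1.** *In this two-stage version of Model Q, let $\phi_P\neq0$. Suppose that $\omega$ has one sign on the ties, or that the second stage is saturated. Then the conclusion of Theorem 3 holds with $\mathcal V(\phi_P)$ in place of $\mathcal V(\phi_P|_{\mathcal E})$. The interval of Theorem 2 therefore has optimal length at $P$ among all honest intervals, up to a factor depending only on $(z_0,\epsilon)$. In the saturated case, up to universal constants,*

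$$
\mathcal V(\phi_P)\asymp\|g\|^2+\Big(\sum_{j\text{ tied}}|\gamma_j|^{4/3}\Big)^{3/2}. \tag{4.2}
$$

For example, take $J$ tied strata of equal size, balanced randomization and unit outcome variance, with the stratum means of $\omega$ of order one in absolute value. The second term of (4.2) is then of order $\sqrt J$.

### 4.3 Many Treatments or Many Stages

Suppose that there are no covariates, that the only outcome is $Y_T$, and that the features indicate the treatment sequence so far. The optimal value is then the largest of $K$ means, one for each treatment sequence.

**Corollary 2.** *Let $P$ be a law in Model Q at which these $K$ means are equal and each sample mean has asymptotic variance $\sigma^2/n$, with $\sigma>0$. Then $\mathcal V(\phi_P)=\sigma^2\sqrt K$ for the optimal value. Hence every honest Wald procedure that is standard at $P$ has standard error of order at least $\sigma K^{1/4}$, in the sense of Theorem 1. There is nevertheless an honest $1-\alpha$ interval whose half-length at $P$ is at most $\{\sigma+o_P(1)\}\sqrt{2\log(2K/\alpha)/n}$.*

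With $T$ binary stages we have $K=2^T$. The ratio of the two lengths is then of order at least $2^{T/4}/\sqrt T$.

## 5 Concluding Remarks

Under the assumptions of Section 2, the quantity (1.1) extends the information bound to non-differentiable parameters, up to constants. Wald inference can be at once honest, normal at exceptional laws and efficient at regular laws. It loses only a constant factor in the two-stage problems of Corollary 1, and it can be much more costly with many stages or treatments.

The algorithm is meant to establish attainability. It is randomized, its constants are large, and we make no claim about its finite-sample performance. Although the constants in Theorems 1 and 2 are free of $d$, the sample size needed for the approximations is not. The exact constant at exceptional laws remains open, as does the sharp bound when $S_n$ is required to converge to a constant.

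## A Proofs of the Main Results

**Proof of Theorem 1.** We work in $\mathcal U_P$, which does not change $\mathcal V$, and write $\phi=\phi_P$. Along a further subsequence, $(\Delta_n,Z_n,S_n)\Rightarrow(\Delta,Z,S)$. Put $L_u=\exp(u'\Delta-\|u\|^2/2)$.

Fix a smooth even function $\Psi$ that is non-increasing on $[0,\infty)$, vanishes outside $[-2,2]$, and has $\Psi(0)=1$. It is a mixture of the indicators of $[-z,z]$ with $0<z\le2$. Honesty, Fatou's lemma and Le Cam's third lemma give

$$
\mathbb E[L_u\Psi(Z-\phi(u)/S)]\ge\mathbb E\Psi(Z).
$$

Let $\bar\Psi(x)=\mathbb E\Psi(Z-x)$. Then $\bar\Psi''(0)=-c_1<0$ and $\bar\Psi(0)-\bar\Psi(x)\ge c_2\min(x^2,1)$, with $c_1,c_2>0$ universal. Replace $u$ by $\tau u$ with $\tau\downarrow0$, and put $x_\tau=\tau\phi(u)/S$. Since $Z$ and $S$ are independent,

$$
\mathbb E[\bar\Psi(0)-\bar\Psi(x_\tau)]\le\mathbb E[(L_{\tau u}-1)\Psi(Z)]+\mathbb E\big[(L_{\tau u}-1)\{\Psi(Z-x_\tau)-\Psi(Z)\}\big]. \tag{A.1}
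$$

Let $r_\tau=\mathbb E\min(x_\tau^2,1)$, which tends to zero. By the Cauchy–Schwarz inequality, the last term of (A.1) is $O(\tau r_\tau^{1/2})$. The term before it equals

$$
\tau u'\mathbb E[\Delta\Psi(Z)]+\tfrac12\tau^2u'Mu+o(\tau^2),\qquad M=\mathbb E[(\Delta\Delta'-I)\Psi(Z)].
$$

The left side of (A.1) is non-negative for every $u$, so $\mathbb E[\Delta\Psi(Z)]=0$. Then $c_2r_\tau\le O(\tau^2)+O(\tau r_\tau^{1/2})$, which gives $r_\tau=O(\tau^2)$. Taking $u$ with $\phi(u)\ne0$, Fatou's lemma shows that $\mathcal I=\mathbb E[S^{-2}]$ is finite.

Now $(L_{\tau u}-1)/\tau\to u'\Delta$ and $\{\Psi(Z-x_\tau)-\Psi(Z)\}/\tau\to-\phi(u)\Psi'(Z)/S$, both in $L^2$. Dividing (A.1) by $\tau^2$ and passing to the limit gives

$$
\tfrac12c_1\mathcal I\,\phi(u)^2\le\tfrac12u'Mu-\phi(u)\,u'h,\qquad h=\mathbb E[\Delta\Psi'(Z)/S].
$$

Since $|\phi(u)u'h|\le\frac14c_1\mathcal I\phi(u)^2+(u'h)^2/(c_1\mathcal I)$, the matrix

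$$
\Gamma=\frac{2M}{c_1\mathcal I}+\frac{4hh'}{(c_1\mathcal I)^2}
$$

is feasible in (1.1). Bessel's inequality for the Hermite polynomials of degrees two and one gives $\|M\|^2\le2$ and $\|h\|^2\le\mathcal I\sup|\Psi'|^2$. Hence $\mathcal V(\phi)\le C/\mathcal I$ with $C$ universal. The last claim follows from Markov's inequality. ∎

For the next two proofs put $p=d+1$ and $\|H\|_*=\sup_{y\in\mathbb H}|H(y)|/\|y\|^2$. Note that $D(\cdot,e)$ is a seminorm and $D(H,e)\le\|H\|_*$.

**Lemma 1.** *Let $H$ be homogeneous on $\{(x,s):s>0\}$ with $\|H\|_*<\infty$. Let $e_1,\dots,e_p$ be any orthonormal basis, and put $K_0=(96pR^3)^2$. Then, for all $x$,*

$$
H(\bar x)^2\le K_0\,w(x)\sum_iD(H,e_i)^2(e_i'\bar x)^2 .
$$

*Proof.* Put $y=\bar x$ and $y_i=e_i'y$. After changing the signs of basis vectors, we may assume $y_i\ge0$. Let $c=1/(4\sqrt p)$ and $r=1-1/(4\|y\|)\ge3/4$. For $0<\tau\le1$, let $y(\tau)$ have coordinates $\min\{y_i,\tau(y_i+c)\}$, so that $y(1)=y$. For $\tau=1,r,r^2,\dots$, move from $y(\tau)$ to $y(r\tau)$ one coordinate at a time.

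Every point $\tilde y$ visited at level $\tau$ satisfies $ry_i\le\tilde y_i/\tau\le y_i+c$. Therefore

$$
\|\tilde y/\tau-y\|\le(1-r)\|y\|+c\sqrt p=1/2 .
$$

It follows that $\tilde y/\tau\in\mathbb H$ and $\|\tilde y/\tau\|\le\frac32\|y\|$. By homogeneity, $H(y(\tau))\to0$ as $\tau\to0$, and a move in coordinate $i$ at level $\tau$ changes $H$ by at most $\frac92\tau\|y\|^2D(H,e_i)$.

Coordinate $i$ moves only if $r\tau(y_i+c)<y_i$. The levels $\tau$ with this property sum to at most $y_i/\{rc(1-r)\}\le\frac{64}3\sqrt p\,\|y\|y_i$. Thus

$$
|H(y)|\le96\sqrt p\,\|y\|^3\sum_iy_iD(H,e_i).
$$

The Cauchy–Schwarz inequality and $\|\bar x\|^6\le R^6w(x)$ complete the proof. ∎

**Proof of Proposition 2.** *Step 1. Existence and continuity.* We have $\lambda=-\int\tilde F\,\nabla k$ and $|G(y)|\le C\|y\|$, with $C$ controlled by $|F(0)|$ and the Lipschitz constant of $F$. Hence, if $F_n\to F$ locally uniformly with bounded Lipschitz constants, then $\lambda_n\to\lambda$ and $\|G_n-G\|_*\to0$.

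The map $e\mapsto D(G,e)$ is continuous. It is lower semicontinuous because pairs in the interior of $\mathbb H$ can be perturbed. It is upper semicontinuous because the ratio in its definition tends to zero for unbounded pairs, while bounded pairs have convergent subsequences. So the basis $(e_i)$ exists.

By Lemma 1, $(\lambda'\bar x,K_0q^0)$ is a bracket, and we shall take $C_*\ge K_0$. The constraint $q\le C_*q^0$ bounds the coefficients of $q$, and (3.1) then bounds those of $\ell$. The feasible set is thus non-empty and compact. This proves the first two claims.

*Step 2. Proof of (i).* Let $F=c+\phi(\cdot-\theta)$ and $\Xi(x,s)=x-s\theta$. Then $\tilde F(y)=cs+\phi(\Xi y)$ for $y=(x,s)$. Its derivative along $\bar\theta$ equals $c$, so $\lambda'y=cs+g_0'\Xi y$, where $g_0$ consists of the first $d$ entries of $\lambda$. Therefore

$$
G=\phi_0\circ\Xi,\qquad\phi_0(u)=\phi(u)-g_0'u .
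$$

We use this formula to extend $G$ to $\mathbb R^p$. Let $\mathcal L$ be the subspace of directions along which $G$ is constant on $\{s>0\}$. It contains $\bar\theta$, and a unit vector $e$ lies in it exactly when $D(G,e)=0$.

It suffices to argue along subsequences on which the chosen bases converge, $e_{ni}\to e_i$. By Step 1, $D_{ni}=D(G_n,e_{ni})$ converges to $D_i=D(G,e_i)$. For $i\le\dim\mathcal L$, some unit vector of $\mathcal L$ is orthogonal to $e_{n1},\dots,e_{n,i-1}$. By the choice of $e_{ni}$, we get $D_{ni}\le\|G_n-G\|_*\to0$.

So the first $\dim\mathcal L$ vectors $e_i$ span $\mathcal L$, and the others are orthogonal to $\bar\theta$. This gives $q_n^0(\theta)\to0$. If $\phi$ is linear, then $G=0$ and $\|q_n^0\|\to0$. The constraint $q_n\le C_*q_n^0$ now proves (i).

*Step 3. Removing nearly flat directions.* Let $\|\theta\|\le R$. Let $\Gamma^*$ attain (1.1), and put $V=\mathcal V(\phi)^{1/2}>0$, so that $|\phi(u)|\le V\|u\|$. For a small $\delta>0$, let

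$$
I=\{i:D_i\le\delta V\},\qquad \mathcal M=\operatorname{span}\{e_i:i\in I\}.
$$

Let $\Pi$ be the orthogonal projection of $\mathbb R^d$ onto $(\Xi\mathcal M)^\perp$. Since $\ker\Xi=\mathbb R\bar\theta\subset\mathcal M$, the vector $(u-\Pi u,0)$ lies in $\mathcal M$ for every $u$.

Suppose that $y-\tilde y\in\mathbb Re_i$ and $\|y\|,\|\tilde y\|\le N$. The points $\bar\theta+y/(2N)$ and $\bar\theta+\tilde y/(2N)$ lie in $\mathbb H$ and have norm at most $3R$. As $G(y)=2NG(\bar\theta+y/(2N))$, we obtain $|G(y)-G(\tilde y)|\le36NR^2D_i$. Move from $(u,0)$ to $(\Pi u,0)$ along the vectors $e_i$, $i\in I$, with $N=2\|u\|$. This yields

$$
|\phi_0(u)-\phi_0(\Pi u)|\le72pR^2\delta V\|u\|. \tag{A.2}
$$

*Step 4. A feasible bracket with small cost.* Let $O_n$ be the orthogonal matrix with $O_ne_{ni}=e_i$ for all $i$. Put $\Xi_n=\Pi\Xi O_n$ and $H_n=G_n-\phi_0\circ\Xi_n$. The matrix $O_n$ tends to the identity and $\phi_0$ is Lipschitz. By (A.2), for large $n$,

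$$
\|H_n\|_*\le C_2\delta V,
$$

where $C_2\ge1$ depends only on $(d,R)$.

For $i\in I$ we have $\Xi_ne_{ni}=0$, so $D(H_n,e_{ni})=D_{ni}$. For $i\notin I$ we have $D_{ni}>\delta V$ for large $n$. The polynomial $q_n^1(x)=K_0\sum_iD(H_n,e_{ni})^2(e_{ni}'\bar x)^2$ therefore satisfies

$$
q_n^1\le K_0C_2^2q_n^0,\qquad\|q_n^1\|\le K_0\sqrt p\,C_2^2\delta^2V^2 .
$$

Similarly, $q_n^2(x)=(\Xi_n\bar x)'\Gamma^*(\Xi_n\bar x)$ satisfies

$$
q_n^2(x)\le V^2(1+R^2)\sum_{i\notin I}(e_{ni}'\bar x)^2\le(1+R^2)\delta^{-2}q_n^0(x).
$$

Put $\ell_n^*(x)=\lambda_n'\bar x-g_0'\Xi_n\bar x$. Then $F_n(x)-\ell_n^*(x)=\phi(\Xi_n\bar x)+H_n(\bar x)$. By Lemma 1, $(\ell_n^*,2q_n^1+2q_n^2)$ is a bracket. It is feasible if we set

$$
C_*=2K_0C_2^2+2(1+R^2)\delta^{-2}.
$$

The gradient of $\ell_n^*$ tends to $h=g_0-\Pi g_0$. Since $\Pi h=0$, inequality (A.2) gives

$$
\|h\|^2=\phi(h)-\phi_0(h)\le(1+72pR^2\delta)V\|h\| .
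$$

The matrix of the quadratic part of $q_n^2$ tends to $\Pi\Gamma^*\Pi$, whose norm is at most $V^2$. The limiting cost of this bracket is thus at most

$$
\big\{(1+72pR^2\delta)^2+2+2K_0\sqrt p\,C_2^2\delta^2\big\}V^2 .
$$

Fix $\delta=\delta(d,R)$ so that the factor in braces is at most $4$. This determines $C_*$ and proves (ii). ∎

In the next lemma the pilot sample is held fixed. Write $\theta=\theta_m$, $q_\theta=q(\theta)$, and

$$
b=\sqrt{n/m}\,\{\ell(\theta)-F_m(\theta)\},\qquad\bar\sigma^2=C_0\frac nm(\nu+q_\theta)w(\theta),\qquad\bar S^2=v+\bar\sigma^2,\qquad\rho=\frac{\sigma^2}{S_n^2}.
$$

By (3.1), $b^2\le(n/m)w(\theta)q_\theta$.

**Lemma 2.** *Suppose that $\hat\theta_1$ and $\hat\theta_2$ are exactly $N(\theta,I)$. Put $\kappa=\mathbb E\hat\kappa$ and*

$$
\mathcal N_\sigma=(1-\kappa)N(b/S_n,1)+\kappa N(b/S_n,1-\rho/2).
$$

*(i) We have $\kappa\ge q_\theta/\{160(\nu+q_\theta)\}$, and $\kappa\to0$ as $q_\theta/\nu\to0$.*

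*(ii) Both $\mathbb E[\bar\sigma^2/\sigma^2]$ and $\mathbb E[\sigma^2/\bar\sigma^2]$ are at most a universal constant $C_1$.*

*(iii) If $C_0=1280e^{z_0^2}(1+C_1)^2$, then $\mathbb E\,\mathcal N_\sigma([-z,z])\ge2\Phi(z)-1$ for $0<z\le z_0$.*

*Proof.* For $\varepsilon\sim N(0,I)$, write $q(\theta+\varepsilon)=q_\theta+L+\varepsilon'\Gamma\varepsilon$ with $L=\nabla q(\theta)'\varepsilon$. Since $q\ge0$,

$$
\mathbb EL^2=\|\nabla q(\theta)\|^2\le4\nu q_\theta . \tag{A.3}
$$

(i) Put $x=q_\theta/(20\nu)$, $l=L/(20\nu)$ and $y=(\varepsilon'\Gamma\varepsilon-U'\Gamma U)/(20\nu)$, so that $\hat\kappa=\tanh(x+y+l)$. The variable $y$ is symmetric, and $(y,l)$ has the same law as $(y,-l)$. Also $\mathbb Ey^2\le0.01$ and $\mathbb El^2\le x/5$. In particular $|\kappa|\le x+\sqrt{x/5}$, which gives the second claim.

We use $|\tanh''|\le1$ and

$$
\tfrac12\{\tanh(x+y)+\tanh(x-y)\}=\frac{(1-\tanh^2y)\tanh x}{1-\tanh^2x\tanh^2y}\ge(1-y^2)\tanh x .
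$$

Together they give $\kappa\ge0.99\tanh x-x/10$, which is at least $x/8$ for $x\le4$. For $x>4$, Chebyshev's inequality gives $\Pr(|y+l|>x/2)\le0.21$, so $\kappa\ge0.79\tanh2-0.21>1/2$. The first claim follows in both cases.

(ii) Put $\hat q=q(\theta+\varepsilon)-\operatorname{tr}\Gamma$. It has mean $q_\theta$ and variance at most $4\nu q_\theta+2\nu^2$. As it is a quadratic polynomial in normal variables, its fourth central moment is at most a universal multiple of its squared variance. Hence $\Pr(\hat q<q_\theta/2)\le C\nu^2/q_\theta^2$ when $q_\theta\ge\nu$.

The ratio $(\nu+q_\theta)/(\nu+|\hat q|)$ is at most $2$ unless $q_\theta\ge\nu$ and $\hat q<q_\theta/2$. In that case it is at most $2q_\theta/\nu$. So its second moment is universally bounded. The variance bound gives the same for its reciprocal.

Finally, $w(\theta)/w(\theta+\varepsilon)$ and its reciprocal are at most $(1+\|\varepsilon\|/R)^6$. This variable has a universally bounded second moment because $R\ge\sqrt d$. The Cauchy–Schwarz inequality proves (ii).

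(iii) Let $\pi_0=2\Phi(z)-1$, $c=e^{-z_0^2}/4$ and $s^2=1-\rho/2$. For a normal law with variance at least $1/2$, shifting the mean from $0$ to $x$ multiplies the probability of $[-z,z]$ by at least $e^{-x^2}$. Moreover,

$$
N(0,s^2)([-z,z])-\pi_0=2\int_z^{z/s}\varphi\ \ge\ 2z\,\frac\rho4\,\varphi(\sqrt2z_0)\ \ge\ c\rho\pi_0 .
$$

Since $0\le\kappa\le1$, it follows that

$$
\mathcal N_\sigma([-z,z])\ge\pi_0e^{-b^2/S_n^2}(1+c\kappa\rho)\ge\pi_0(1+c\kappa\rho-2b^2/S_n^2).
$$

Put $\eta=\bar\sigma^2/\sigma^2$. Then $\bar S^2/S_n^2\le1+\eta$ and $\rho\ge\bar\sigma^2/\{(1+\eta)\bar S^2\}$. By (ii) and Jensen's inequality,

$$
\bar S^2\,\mathbb E[c\kappa\rho-2b^2/S_n^2]\ge\frac{c\kappa\bar\sigma^2}{1+C_1}-2(1+C_1)b^2 .
$$

By (i), $\kappa\bar\sigma^2\ge C_0b^2/160$, so the right side is non-negative. ∎

**Proof of Theorem 2.** *Step 1. Normal approximation.* The event $\{\hat\jmath=j\}$ is determined by the first $m_j$ observations. Given the pilot sample, the remaining observations are therefore i.i.d. $P$. There are $O(\log n)$ candidate sizes, all at least $n^{3/4}$. Hence $E_m$ holds with probability tending to one, uniformly in $P$. The approximations in this step are uniform over $P$ and over pilot samples in $E_m$.

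By A2(i),

$$
\sqrt n\{\tilde\psi_n-\psi(P)\}=b+\sqrt{n/m}\,g'(\hat\theta_3-\theta)+\sigma\xi+O(n^{1/2}m^{-9/10}). \tag{A.4}
$$

Since $S_n\ge(n/m)^{1/2}n^{-1/4}$, the remainder divided by $S_n$ is $O(n^{-1/20})$. By A2(ii) and the Berry–Esseen theorem, the second term is within $o(1)$ of $N(0,v)$ in Kolmogorov distance. By the Lyapunov theorem, $\hat\theta_1-\theta$ and $\hat\theta_2-\theta$ converge in distribution to $N(0,I)$.

Weak convergence is uniform over uniformly bounded, pointwise equicontinuous classes of functions (Ranga Rao, 1962). We check that this applies. For $\|\varepsilon\|\le r$, inequality (A.3) gives

$$
|q(\theta+\varepsilon)-q_\theta|\le q_\theta/2+3r^2\nu,\qquad\|\nabla q(\theta+\varepsilon)\|\le2\sqrt{\nu q_\theta}+2r\nu .
$$

As $\operatorname{tr}\Gamma\le\sqrt d\,\nu$, the first bound shows that $\nu+|\hat q|$ is at least a multiple of $\nu+q_\theta$ that depends only on $(r,d)$. Thus $\log(\sigma/\bar\sigma)$ is Lipschitz in $\varepsilon$ on bounded sets, with a constant free of the pilot sample. The same holds for $\hat\kappa$ as a function of $(\varepsilon,U)$, because $\tanh'$ decays exponentially.

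We draw two conclusions, with $\kappa$ as in Lemma 2.

(a) Given the pilot sample and $\hat\theta_1$, the law of $Z_n$ is within $o(1)$ of $\mathcal N_\sigma$ in Kolmogorov distance.

(b) Given the pilot sample, the law of $\log(\sigma/\bar\sigma)$ is within $o(1)$ of its law in Lemma 2, in the bounded Lipschitz distance.

*Step 2. Honesty.* The probability $\mathcal N_\sigma([-z,z])$ is a Lipschitz function of $\log\sigma$, uniformly in $(b,v,\kappa)$. Indeed, the derivatives of $b/S_n$ and $\rho$ with respect to $\log\sigma$ are at most $|b/S_n|$ and $1$ in absolute value, and normal densities decay rapidly. Honesty now follows from (a), (b) and Lemma 2(iii).

*Step 3. Uniform boundedness.* For $N\ge1$, let $\mathcal G_N$ be the event that $E_{m_j}$ holds and $\|\theta_{m_j}\|\le NR\,2^{(j-2)/8}$ for all $j\ge\hat\jmath$. It is determined by the pilot sample. By Markov's inequality, uniformly in $P$,

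$$
P(\mathcal G_N^c)\le\frac{14d}{N^2R^2}+o(1)=\frac{\epsilon}{2N^2}+o(1).
$$

Suppose that $\mathcal G_N$ holds and $\hat\jmath=j\ge3$. For $\|x-\theta\|\le1$ we have $w(x)\|\bar x\|^2\le(3N)^8R^22^j$. By (3.2), both $w(x)q(x)$ and $w(x)\|\Gamma\|$ are at most $N^84^{-j}\|g\|^2$. Also $(n/m)n^{-1/2}w(\theta)=O(2^{7j/4}n^{-1/2})=o(1)$. Hence

$$
b^2\le N^82^{-j}\|g\|^2,\qquad\bar\sigma^2\le2C_0N^82^{-j}\|g\|^2+o(1). \tag{A.5}
$$

By Proposition 2, $g$ and $\|q\|$ are bounded, and $v\le5\|g\|^2$ for large $n$. So $\bar S$ is bounded on $\mathcal G_N$, whether $\hat\jmath=2$ or $\hat\jmath\ge3$. With (b) and Lemma 2(ii), this proves the uniform boundedness of $S_n$.

*Step 4. Two facts at a fixed law.* Fix $P$ with $\phi=\phi_P\ne0$. On $\mathcal G_N\cap\{\hat\jmath\ge3\}$, the bound on $wq$ in Step 3, (3.1) and A2(iii) give

$$
\sup_{\|u\|\le1}|\phi(u)-g'u|\le2N^42^{-\hat\jmath}\|g\|+o(1). \tag{A.6}
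$$

Next fix $j$, and take any sequence of samples in $\mathcal G_N\cap\{\hat\jmath\le j\}$. Along a subsequence, $\theta_{m_j}$ converges to some $\theta_\infty$ and, by A2(iii), $F_{m_j}$ converges locally uniformly to $c+\phi(\cdot-\theta_\infty)$. The conclusions of Proposition 2 for $(\ell_j,q_j)$ therefore hold uniformly on this event.

*Step 5. Proof of (i) and (iii).* Suppose first that $\phi$ is nonlinear. By (A.6), $\hat\jmath$ is bounded on $\mathcal G_N$ for large $n$. Proposition 2(i) then gives $q_\theta\to0$ and $b\to0$ there.

Moreover, $\|\Gamma\|$ is bounded away from zero. Otherwise $q(\theta+u)\to0$ for every $u$ along a subsequence, and (3.1) would make $\phi$ linear. Hence $S_n$ is bounded away from zero, and $\kappa\to0$ by Lemma 2(i). By (a), the law of $Z_n$ given the pilot sample and $\hat\theta_1$ tends to $N(0,1)$. These variables determine $S_n$, and $N$ is arbitrary. So the procedure is standard at $P$.

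Suppose next that $\phi(u)=g_P'u$. On $\mathcal G_N\cap\{\hat\jmath\le j\}$, Proposition 2(i) and (3.1) give $\|q_j\|\to0$ and $g_j\to g_P\ne0$. So (3.2) eventually holds at each fixed $j\ge3$ on this event, and $\hat\jmath\to\infty$ in probability. By (A.5) and (A.6), $b\to0$, $\sigma\to0$ and $v\to\|g_P\|^2$ in probability. With (A.4), this proves (iii), and also (i) in the linear case.

*Step 6. Proof of (ii).* Work on $\mathcal G_1$. If $\hat\jmath\ge3$, then (A.6) gives $\|g\|\le\frac43\mathcal V(\phi)^{1/2}+o(1)$, and (A.5) bounds $\bar\sigma^2$. If $\hat\jmath=2$, then $\|\theta\|\le R$ and $w(\theta)\le64$. Proposition 2 then gives $q_\theta=o(1)$ and $\|g\|^2+\|\Gamma\|\le4\mathcal V(\phi)+o(1)$.

In both cases $\bar S^2\le C\mathcal V(\phi)+o(1)$, with $C$ depending only on $z_0$. By Lemma 2(ii), (b) and Markov's inequality, $S_n^2/\bar S^2$ exceeds $4(1+C_1)/\epsilon$ with probability at most $\epsilon/2+o(1)$. Since $P(\mathcal G_1^c)\le\epsilon/2+o(1)$, part (ii) follows. ∎

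**Proof of Proposition 3.** (i) A matrix feasible for $\phi$ is feasible for $u\mapsto\phi(-u)$, and hence for $\phi_e$ and $\phi_o$. The upper bound follows from $\phi^2\le2\phi_e^2+2\phi_o^2$.

(ii) The block diagonal matrix formed from the optimal matrices of the $\phi_j$ is feasible. Conversely, the $j$th diagonal block $\Gamma_j$ of a feasible matrix satisfies $\{\phi_j(u)_+\}^2\le u'\Gamma_ju$. Convexity gives $-\phi_j(u)\le\phi_j(-u)$, so $\Gamma_j$ is feasible for $\phi_j$.

(iii) Discard any $\phi_j$ that is zero. Averaging a feasible matrix over sign changes of the blocks gives a feasible block diagonal matrix of no larger norm. For a block diagonal matrix, let $r_j$ be the least constant with $\phi_j(u)^2\le r_ju'\Gamma_ju$. By the Cauchy–Schwarz inequality and its case of equality, feasibility is equivalent to $\sum_jr_j\le1$. For given $r_j$, the least possible $\|\Gamma_j\|$ is $\mathcal V(\phi_j)/r_j$. The sum $\sum_j\mathcal V(\phi_j)^2/r_j^2$ is minimized at $r_j\propto\mathcal V(\phi_j)^{2/3}$, which gives the formula. ∎

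**Proof of Theorem 3.** Replacing $\psi$ by $-\psi$ if necessary, assume that $\phi_P$ has the stated form. We work in $\mathcal E$, and we may assume that $V^2=\mathcal V(\phi_P|_{\mathcal E})$ is positive. Add to $\mu$ a unit mass at $g$, call the result $\bar\mu$, and put $\bar\phi(u)=\int|h'u|\,d\bar\mu(h)$. Then $\bar\phi\ge|\phi_P|$, and $\bar\phi(u)=\phi_P(u)$ when $g'u\ge0$.

No matrix of norm at most $V^2/2$ is feasible for $\bar\phi$. Apply the minimax theorem to $\mathbb E[\bar\phi(U)^2-U'\Gamma U]$, over such matrices and over laws of a random unit vector $U$. It yields $U$ with $\mathbb E\bar\phi(U)^2\ge\frac12V^2\|\mathbb EUU'\|$. Put $\Omega=\mathbb EUU'/\|\mathbb EUU'\|$. By Minkowski's inequality,

$$
r=\int(h'\Omega h)^{1/2}d\bar\mu(h)\ge V/\sqrt2 .
$$

Let $\eta\sim N(0,\Omega)$. Then $\bar\phi(\eta)/r$ is a weighted average of half-normal variables. Jensen's inequality gives $\mathbb E\{\bar\phi(\eta)/r\}^{-1/2}\le\mathbb E|N(0,1)|^{-1/2}<2$. So $\bar\phi(\eta)\ge r/1600$ with probability at least $0.95$.

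Take as prior the law of $u=\pm\eta/20$, with the sign chosen so that $g'u\ge0$. Under it, $\phi_P(u)\ge r/32000$ with probability at least $0.95$. For an independent copy $\tilde\eta$, we have

$$
\mathbb Ee^{\pm\eta'\tilde\eta/2}=\det(I-\Omega^2/4)^{-1/2}\le(3/4)^{-1/2},
$$

and hence $\mathbb Ee^{|\eta'\tilde\eta|/2}\le3$. In the limit experiment, the chi-squared divergence of the mixture from the law at $u=0$ is $\mathbb Ee^{u'\tilde u}-1\le3^{1/200}-1<0.01$. Their total variation distance is therefore at most $0.05$.

Along subsequences, the endpoints of $\sqrt n\{I_n-\psi(P)\}$ converge in $[-\infty,\infty]^2$, jointly with $\Delta_n$. By Le Cam's third lemma, the closed limiting interval covers $\phi_P(u)$ with probability at least $0.9$ under each $u$. Its upper endpoint is thus at least $r/32000$ with probability at least $0.85$ under the mixture, and at least $0.8$ under $u=0$. Under $u=0$, its lower endpoint is at most $0$ with probability at least $0.9$. Both events hold with probability at least $0.7$. The portmanteau theorem gives the claim, with any threshold below $r/32000$. ∎

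**Proof of Corollary 1.** If $\omega$ has one sign on the ties, apply Theorem 3 to (4.1) with $\mathcal E=\mathcal U_P$.

In the saturated case, the estimated stratum effects are asymptotically uncorrelated. Omitting strata with $s_j=0$, we have $\phi_P(u)=g'u+\sum_{j\text{ tied}}\gamma_j|e_j'u|$, with orthonormal $e_j\in\mathcal U_P$. Proposition 3(i) and (iii) give the upper bound in (4.2).

Now consider three subspaces: the line spanned by $g$, the span of the $e_j$ with $\gamma_j>0$, and the span of those with $\gamma_j<0$. Theorem 3 applies on each. By Proposition 3, the three restricted bounds are at least

$$
\|g\|^2,\qquad\Big(\sum_{\gamma_j>0}\gamma_j^{4/3}\Big)^{3/2},\qquad\Big(\sum_{\gamma_j<0}|\gamma_j|^{4/3}\Big)^{3/2}.
$$

The largest of these is at least a universal multiple of the right side of (4.2), and no restricted bound exceeds $\mathcal V(\phi_P)$. ∎

**Proof of Corollary 2.** Here $\phi_P(u)=\sigma\max_je_j'u$ for $K$ orthonormal vectors $e_j$. Proposition 3(ii) gives $\mathcal V(\phi_P)=\sigma^2\sqrt K$.

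For the last claim, form Bonferroni intervals for the $K$ means, adding $1/\log n$ to each estimated asymptotic variance. Since the outcomes are bounded, these intervals are simultaneously valid, uniformly over $\mathcal P$. The interval from the largest lower endpoint to the largest upper endpoint is then honest for the maximum. It is no longer than the longest of the $K$ intervals. ∎

## B Verification of the Assumptions

**Proof of Proposition 1.** Let $M(b)=P\zeta(\cdot\,;b)$. The map $\zeta(W;\cdot)$ is Lipschitz, uniformly in $W$. An equation $M(b)=x$ can be solved backwards from stage $T$ by inverting the matrices $\Sigma_t$. So $M$ is a bijection, and $M$ and $M^{-1}$ are Lipschitz uniformly over $\mathcal P$. In particular, $\beta$ and $\zeta(W;\beta)$ are uniformly bounded.

By dominated convergence, $M$ has a directional derivative $\dot M$ at $\beta$, with the same triangular form. Hence $M^{-1}$ has directional derivative $\dot M^{-1}$ at $0$. Equation (2.1) says that $h(u)=\dot M^{-1}(-\Lambda^{1/2}u)$. All these maps are Lipschitz, so the chain rule holds and the difference quotients converge uniformly on bounded sets.

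*Assumption A1.* Let $\mathcal U_P$ be the range of $\Lambda$, and let $\Lambda^+$ be its Moore–Penrose inverse. For $u\in\mathcal U_P$ put

$$
dP_{n,u}=\{1+n^{-1/2}u'(\Lambda^{+})^{1/2}\zeta(W;\beta)\}\,dP .
$$

The score is bounded, so $P_{n,u}\in\mathcal P$ for large $n$ and the likelihood expansion holds. Furthermore,

$$
P_{n,u}\zeta(\cdot\,;b)=M(b)+n^{-1/2}\{\Lambda^{1/2}u+O(\|b-\beta\|)\}.
$$

It follows that $\beta(P_{n,u})=M^{-1}(-n^{-1/2}\Lambda^{1/2}u)+O(1/n)$, which gives A1.

*Assumption A2.* Let $M_m$ be the empirical version of $M$ based on $m$ observations, and let $\hat\beta=M_m^{-1}(0)$ be the $Q$-learning estimator. Put $\tau=m^{-1/20}$. Let $\hat\Lambda$ be the sample second moment matrix of $\zeta(\cdot\,;\hat\beta)$ plus $\tau^2I$. With a fresh $U\sim N(0,I)$ for each observation, define $\hat\psi_m=f(\hat\beta)$ and

$$
\chi_m(W)=\hat\Lambda^{-1/2}\{\zeta(W;\hat\beta)+\tau U\},\qquad
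F_m(x)=\sqrt m\,\big[f\{M_m^{-1}(-m^{-1/2}\hat\Lambda^{1/2}x)\}-f(\hat\beta)\big].
$$

If a sample Gram matrix is singular, set all three objects to zero.

Put $\mathbb D=M_m-M$ and $\delta=m^{-19/40}$. Let $E_m$ be the event that the sample means of $B_tB_t'$, $\zeta(\cdot\,;\beta)$ and $\zeta(\cdot\,;\beta)\zeta(\cdot\,;\beta)'$ are within $\delta$ of their expectations, and that

$$
\sup_{\|b-\beta\|\le m^{-9/20}}\|\mathbb D(b)-\mathbb D(\beta)\|\le m^{-9/10}. \tag{B.1}
$$

The maximal inequality for Lipschitz parametric classes (van der Vaart, 1998, Example 19.7 and Corollary 19.35) bounds the mean of this supremum by $Cm^{-1/2}m^{-9/20}$. The inequalities of Markov and Chebyshev then give $P(E_m^c)\le Cm^{-1/20}$.

We now work on $E_m$ with $m$ large. The map $M_m^{-1}$ is uniformly Lipschitz, so $F_m$ is too, and $\|\hat\beta-\beta\|\le C\delta$. Both $\hat\Lambda$ and the covariance of $\zeta(W;\hat\beta)+\tau U$ equal $\Lambda+\tau^2I+O(\delta)$. Hence $\mathrm{Cov}_P(\chi_m)=I+O(\delta/\tau^2)$ and $P\|\chi_m\|^3=O(\tau^{-3})$. This gives A2(ii).

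By (B.1), $M(\hat\beta)=-\mathbb D(\hat\beta)=-\mathbb D(\beta)+O(m^{-9/10})$. Since $\theta_m=\sqrt m\,\hat\Lambda^{-1/2}M(\hat\beta)$, we obtain

$$
\|\theta_m\|\le\{1+o(1)\}\big\|(\Lambda+\tau^2I)^{-1/2}\sqrt m\,\mathbb D(\beta)\big\|+o(1).
$$

The vector $\sqrt m\,\mathbb D(\beta)$ has mean zero and covariance $\Lambda$. Therefore $\mathbb E[\|\theta_m\|^21_{E_m}]\le d+o(1)$, uniformly over $\mathcal P$.

Finally, for $\|u\|\le r$ let $b_u=M^{-1}(-m^{-1/2}\hat\Lambda^{1/2}u)$. By (B.1),

$$
M_m(b_u)=M(b_u)+\mathbb D(\hat\beta)+O(m^{-9/10})=-m^{-1/2}\hat\Lambda^{1/2}(\theta_m+u)+O(m^{-9/10}).
$$

Applying $f\circ M_m^{-1}$ gives

$$
\hat\psi_m+m^{-1/2}F_m(\theta_m+u)=f(b_u)+O(m^{-9/10}).
$$

The case $u=0$ gives A2(i). Subtracting that case and using $\hat\Lambda^{1/2}\to\Lambda^{1/2}$ gives A2(iii).

For a function of a mean, the same proof applies with $\zeta(W;b)=W-b$. ∎
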